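# Nonmonotone line searches: convergence from a single series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general convergence theorem of Sachs and Sachs (2011) concerns a function that is bounded from below and iterates that satisfy descent conditions up to summable perturbations. It asserts that the function values converge and that a Zoutendijk condition holds. We obtain both assertions, under the original hypotheses, from one series with nonnegative terms. This removes the separate convergence argument found in the standard proofs, although the underlying principle is classical. For functions with Lipschitz-continuous gradient, the same device shortens the analysis that Sachs and Sachs give for predetermined step sizes and for the rule of Zhang and Hager.

**Keywords:** line search, nonmonotone, Zoutendijk condition, Armijo's rule.

## 1. Descent methods

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $f:X\to\mathbb R$ be Fréchet-differentiable with gradient $\nabla f$. We study iterations

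$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots,$$

for the minimization of $f$. The number $\alpha_k\ge0$ is the **step size**, and $d_k$ is a **descent direction** if $\langle\nabla f(x_k),d_k\rangle<0$. A step size rule is **nonmonotone** if it permits $f(x_{k+1})>f(x_k)$.

Well known rules of this kind are due to Grippo, Lampariello and Lucidi (1986) and to Zhang and Hager (2004). Sachs and Sachs (2011) derived the convergence of the latter rule, and of several others, from one main result, their Theorem 1. Complexity bounds for this framework were added by Grapiglia and Sachs (2017, 2021).

The main result is a deterministic relative of the theorem of Robbins and Siegmund (1971); see Franci and Grammatico (2021) for a survey of such statements. The standard proofs have two stages. The first shows that the values converge. For this, Sachs and Sachs quote a lemma from Kaplan and Tichatschke (1994), while Bertsekas and Tsitsiklis (2000, Lemma 1) compare upper and lower limits. The shortest version known to us adds the tails of the perturbation series to the values to obtain a monotone sequence, see e.g. Atchadé, Fort and Moulines (2017, Lemma 1). The second stage is a telescoping summation, which gives the Zoutendijk condition.

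We show that the first stage can be deleted. If the summation is kept as an identity, it yields the convergence of the values as well. The ingredients are known: Grapiglia and Sachs (2021) sum the same terms, in a special case, to bound iteration counts, and Bottou (1998) proves convergence of a sequence by summing its positive increments. Compared with the tail argument, the gain is a modest shortening of an already short proof and involves no new principle. So brief an argument may well be folklore.

Section 2 contains the theorem and its complete proof. The remaining sections carry the simplification over to the applications. In Section 3 one inequality replaces the longest argument of Sachs and Sachs, the convergence of the gradients for predetermined step sizes. Section 4 recalls the analysis of Armijo's rule, and Section 5 treats the rule of Zhang and Hager with the series from Section 2.

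## 2. General setting and convergence theorem

The following statement has the hypotheses and conclusions of Sachs and Sachs (2011, Theorem 1). The numbers $\lambda_k$ relax the requirement on the directions, and the numbers $\nu_k$ permit the function values to increase.

**Theorem 1** *Suppose that $f:X\to\mathbb R$ is Fréchet-differentiable and bounded from below, that $\sigma:X\to\mathbb R_+$, and that $\varrho>0$. Let $x_k,d_k\in X$ and $\alpha_k,\lambda_k,\nu_k\ge0$ satisfy $x_{k+1}=x_k+\alpha_kd_k$ and*

$$\lambda_k-\langle\nabla f(x_k),d_k\rangle\ge\sigma(x_k), \tag{1}$$

$$f(x_{k+1})-f(x_k)\le\varrho\alpha_k\langle\nabla f(x_k),d_k\rangle+\nu_k, \tag{2}$$

$$\sum_{k=1}^\infty\alpha_k\lambda_k<\infty,\qquad\sum_{k=1}^\infty\nu_k<\infty. \tag{3}$$

*Then $f(x_k)$ has a finite limit, and the Zoutendijk condition holds:*

$$\sum_{k=1}^\infty\alpha_k\sigma(x_k)<\infty. \tag{4}$$

*Proof.* By (2) and (1),

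$$s_k:=\varrho\alpha_k\lambda_k+\nu_k+f(x_k)-f(x_{k+1})\ \ge\ \varrho\alpha_k\sigma(x_k)\ \ge\ 0. \tag{5}$$

The partial sums

$$\sum_{k=1}^ns_k=\sum_{k=1}^n(\varrho\alpha_k\lambda_k+\nu_k)+f(x_1)-f(x_{n+1}) \tag{6}$$

are bounded from above by (3) and the lower bound on $f$, so $\sum s_k$ converges. Now (5) gives (4), and since both sums in (6) converge, so does $f(x_{n+1})$. ■

For comparison, the tail argument introduces

$$w_k=f(x_k)+\sum_{j\ge k}(\varrho\alpha_j\lambda_j+\nu_j).$$

It shows that $w_k$ decreases and is bounded from below, transfers the limit to $f(x_k)$ because the tails vanish, and then sums the differences $w_k-w_{k+1}$ to obtain (4). These differences are the $s_k$, so the proof above retains only the last of these steps.

**Remark 1** The proof uses nothing about $f$ except (5) and the lower bound. We shall apply it to other real sequences. Suppose that $a_k$ is bounded from below, that $\sum\varepsilon_k$ converges, and that

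$$s_k:=\varepsilon_k+a_k-a_{k+1}\ge b_k\ge0.$$

Then the identity $\sum_{k\le n}s_k=\sum_{k\le n}\varepsilon_k+a_1-a_{n+1}$ shows in the same way that $\sum b_k<\infty$ and that $a_k$ has a finite limit. This is the classical scalar statement discussed in Section 1.

**Remark 2** The only tool in the proof is the convergence of bounded monotone sequences, and this fact is itself a special case of Theorem 1. Given a nonincreasing sequence $a_k\ge0$, take $X=\mathbb R$, $f(x)=x^2$, $x_k=\sqrt{a_k}$, $\alpha_k=1$ and $d_k=x_{k+1}-x_k\le0$. Then

$$f(x_{k+1})-f(x_k)=(x_k+x_{k+1})d_k\le\tfrac12f'(x_k)d_k\le0.$$

Thus (1)–(3) hold with $\varrho=\frac12$, $\sigma=0$ and $\lambda_k=\nu_k=0$, and the theorem asserts that $a_k$ converges.

## 3. Predetermined step sizes

From now on we write $g_k=\nabla f(x_k)$ and use the following assumption.

**(A)** The function $f$ is bounded from below by $f_m$, and $\nabla f$ is Lipschitz-continuous on $X$ with constant $L>0$.

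Integrating the gradient along a segment gives the usual estimate

$$f(x+v)-f(x)=\int_0^1\langle\nabla f(x+tv),v\rangle\,dt\le\langle\nabla f(x),v\rangle+\frac L2\|v\|^2. \tag{7}$$

**Theorem 2** *Assume (A), and let $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-g_k+r_k$ and $\alpha_k\ge0$. If*

$$L\alpha_k\le1\ \text{ for all large }k,\qquad\sum_{k=1}^\infty\alpha_k\|r_k\|^2<\infty, \tag{8}$$

*then $f(x_k)$ has a finite limit and*

$$\sum_{k=1}^\infty\alpha_k\|g_k\|^2<\infty. \tag{9}$$

*Proof.* Discarding finitely many iterates, we may assume $L\alpha_k\le1$ for all $k$. From (7) and $g_k+d_k=r_k$ we obtain

$$f(x_{k+1})-f(x_k)\le\alpha_k\langle g_k,d_k\rangle+\frac{\alpha_k}2\|d_k\|^2=\frac{\alpha_k}2\|r_k\|^2-\frac{\alpha_k}2\|g_k\|^2.$$

Apply Remark 1 with $a_k=f(x_k)$, $\varepsilon_k=\alpha_k\|r_k\|^2/2$ and $b_k=\alpha_k\|g_k\|^2/2$. ■

Completing the square in this way is standard for inexact gradients, see e.g. Friedlander and Schmidt (2012). A second use of Remark 1 now gives the convergence of the gradients.

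**Corollary 1** *Under the assumptions of Theorem 2, the sequence $\|g_k\|$ converges. If $\sum\alpha_k=\infty$, its limit is zero.*

*Proof.* Again let $L\alpha_k\le1$ for all $k$, and put $u_k=\|g_k\|+\|r_k\|$. Then $\sum\alpha_ku_k^2<\infty$ by (8) and (9). Since $\|d_k\|\le u_k$ and $\|g_k\|\le u_k$, Lipschitz continuity yields

$$\|g_{k+1}\|^2\le(\|g_k\|+L\alpha_ku_k)^2\le\|g_k\|^2+3L\alpha_ku_k^2.$$

By Remark 1 with $a_k=\|g_k\|^2$, $\varepsilon_k=3L\alpha_ku_k^2$ and $b_k=0$, the sequence $\|g_k\|^2$ converges. If $\sum\alpha_k=\infty$, then (9) excludes a positive limit. ■

These two statements contain Theorem 2 and Corollary 1 of Sachs and Sachs (2011). Their conditions $\sum\alpha_k^2<\infty$, $\sum\alpha_k\|r_k\|<\infty$ and $\sup_k\|r_k\|<\infty$ imply (8), and their assumption that $\nabla f$ is bounded is not needed.

Their proof of the corollary selects two interlaced subsequences and estimates the passages of $\|g_k\|$ between two levels. Bertsekas and Tsitsiklis (2000) and Li and Milzarek (2022), who also cover stochastic errors, use arguments of that type. The idea of treating $\|g_k\|^2$ as a second almost monotone sequence appears in Bottou (1998) and in Bottou, Curtis and Nocedal (2018), for stochastic methods and with assumptions on higher derivatives. In the present deterministic setting (A) suffices.

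## 4. Nonmonotone Armijo's rule

This section prepares the next one and uses the usual lower bound for backtracking steps.

**Step size rule.** Fix $\beta,\varrho\in(0,1)$ and $\alpha_{max}>0$. Given $\nu_k\ge0$ and a direction with $p_k:=-\langle g_k,d_k\rangle>0$, let $\alpha_k$ be the largest $t\in\{\alpha_{max}\beta^l:l=0,1,\dots\}$ such that

$$f(x_k+td_k)-f(x_k)\le-\varrho tp_k+\nu_k, \tag{10}$$

and set $x_{k+1}=x_k+\alpha_kd_k$.

Under (A) the rule is well defined. Indeed, by (7) every positive $t\le2(1-\varrho)p_k/(L\|d_k\|^2)$ satisfies (10). Since either $\alpha_k=\alpha_{max}$ or $\alpha_k/\beta$ violates (10), we also have

$$\alpha_k\ge\min\Big\{\alpha_{max},\ \frac{2\beta(1-\varrho)p_k}{L\|d_k\|^2}\Big\}. \tag{11}$$

**Theorem 3** *Assume (A), let the iterates be generated by this rule, and let $\sum\nu_k<\infty$. Then $f(x_k)$ has a finite limit and*

$$\sum_{k=1}^\infty\min\Big\{p_k,\ \frac{p_k^2}{\|d_k\|^2}\Big\}<\infty. \tag{12}$$

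*Proof.* By (10), Remark 1 applies with $a_k=f(x_k)$, $\varepsilon_k=\nu_k$ and $b_k=\varrho\alpha_kp_k$. Hence $f(x_k)$ converges and $\sum\alpha_kp_k<\infty$. Inserting (11) gives (12). ■

In particular, the terms in (12) tend to zero, as stated in Sachs and Sachs (2011, Theorem 3).

## 5. The step size rule of Zhang and Hager

Let $0\le\eta_k\le\eta<1$. Starting from $c_1=f(x_1)$ and $q_1=1$, Zhang and Hager (2004) form the averages

$$q_{k+1}=\eta_kq_k+1,\qquad c_{k+1}=\frac{\eta_kq_kc_k+f(x_{k+1})}{q_{k+1}}, \tag{13}$$

and use (10) with $\nu_k=c_k-f(x_k)$. The convergence of the gradients below is their result, and the bound on $\sum\nu_k$ is due to Sachs and Sachs (2011, Section 6). The bound follows directly from (6), because each tolerance $\nu_{k+1}$ is a fraction of the preceding term $s_k$.

**Theorem 4** *Assume (A), let the $d_k$ be descent directions, and let $0\le\eta_k\le\eta<1$. Then the rule is well defined,*

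$$\sum_{k=1}^\infty\nu_k\le\frac{\eta}{1-\eta}\,\big(f(x_1)-f_m\big), \tag{14}$$

*and the conclusions of Theorem 3 hold. If also $p_k\ge\kappa_1\|g_k\|^2$ and $\|d_k\|\le\kappa_2\|g_k\|$ with constants $\kappa_1,\kappa_2>0$, then $g_k\to0$.*

*Proof.* Define $s_k$ as in (5) with $\lambda_k=0$, so that $s_k=c_k-f(x_{k+1})$. From (13) we get $1\le q_k\le1/(1-\eta)$ by induction, and

$$\nu_{k+1}=\Big(1-\frac1{q_{k+1}}\Big)s_k.$$

If $\nu_k\ge0$, then step $k$ is well defined and $s_k\ge0$ by (10), so that $0\le\nu_{k+1}\le\eta s_k$. As $\nu_1=0$, this holds for all $k$. The identity (6) now gives

$$\sum_{k=1}^n\nu_k\le\eta\sum_{k=1}^ns_k\le\eta\Big(\sum_{k=1}^n\nu_k+f(x_1)-f_m\Big).$$

This proves (14), and Theorem 3 applies. Under the additional conditions, the $k$-th term in (12) is at least $\min\{\kappa_1,\kappa_1^2/\kappa_2^2\}\|g_k\|^2$, and hence $g_k\to0$. ■

## 6. Conclusions

The general convergence theorem of Sachs and Sachs follows at full strength from the inequality (5) and the identity (6), without an auxiliary lemma or a sequence of tails. Under (A) and (8), the same summation applied to the squared gradient norms replaces the subsequence argument for predetermined step sizes. Under (A), it also bounds the tolerances of the Zhang–Hager rule with $\eta<1$.
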